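# Safety for All Time: Zero Dynamics and Maximal Safe Sets of Robots with One Unactuated Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) built from an output keeps that output within limits while the solution exists, but need not bound the other states of an underactuated robot. We ask which states of a frictionless robot can be kept safe for all time with bounded state and input, when no input limit is prescribed. For one unactuated degree of freedom and any open configuration constraint, we give a formula for the maximal set of such states that tolerates small constant force errors. It bounds a single momentum by the values of variational problems on the configuration space. The formula is an outer bound everywhere and is exact over configurations that pass a local regularity test. For outputs of relative degree two whose level sets are circles, we characterize when all states can be kept safe under every load. With two degrees of freedom, the same condition yields smooth CBFs with compact safe sets. Finally, for a compact constraint set, as many outputs as inputs, and any degree of underactuation, we show that exponential speed growth in the force-free zero dynamics causes finite escape under every locally Lipschitz controller enforcing the output-based CBF.

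## I. Introduction

Control barrier functions reduce safety to an inequality on the input [1], and much recent work concerns their construction. Cohen, Cosner, and Ames [2] showed that a regular constraint on an output with a relative degree extends to a CBF by backstepping [3]. Later constructions cover further classes of underactuated systems [4], [5], [6].

The CBF of [2] restricts only the output and its derivatives, and the behavior of the zero dynamics is left open there. This behavior can decide whether the certificate has any value. Sec. VI gives a Furuta pendulum with a valid CBF of this type for which no input, from any initial state, satisfies the constraint for 1.2 seconds.

Choi et al. [7] give minimum phase conditions under which a given barrier is compatible with a bounded state, and finer results exist for linear plants [8], [9]. These works take the barrier as given. The set of states that some controller can keep safe is a viability kernel [10]. It is usually approximated numerically on the full state space [11], [12], with exact descriptions known for particular models [13].

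The closest tools come from virtual holonomic constraints. With one unactuated degree of freedom, motion along a prescribed curve obeys a scalar equation that is linear in the squared momentum [14], [15], [16]. In general it is governed by an induced connection [17]. Periodic motions away from equilibria are constructed in [18], and the forces produced by fast actuated motion are classical [19], [20]. We use these ideas to optimize over all curves and to prove that no other motion does better.

The contributions of this paper are threefold:

- In any degree of underactuation, with a compact constraint set and as many outputs as inputs, we give a condition under which every locally Lipschitz controller enforcing the CBF of [2] has a solution with finite escape time. With one unactuated degree of freedom the condition is also necessary (Sec. III).
- For one unactuated degree of freedom and any open configuration constraint, we determine the maximal robustly safe set over all regular configurations. No output or relative degree is needed (Sec. IV). To our knowledge, no such formula was available for this class.
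- For outputs of relative degree two whose level sets are circles, we characterize when every state can be kept safe under every load. With two degrees of freedom we then construct smooth CBFs with compact safe sets (Sec. V).

As in [2], the model has no friction and no prescribed input limit. Almost every configuration is regular for the cart-pole, the Furuta pendulum, and the planar quadrotor. The acrobot and the reaction wheel pendulum have no regular configurations, so for them the formula is only claimed as an outer bound.

**Notation.** Smooth means $C^\infty$. We write $T\Omega=\Omega\times\mathbb R^n$, and $d\varphi(v)$ for the derivative of $\varphi$ in the direction $v$. Dots denote time derivatives and primes denote derivatives along a path. We set $\inf\emptyset=+\infty$.

## II. Preliminaries and Problem Formulation

Let $\mathcal Q$ be an open connected subset of a product of $n$ lines and circles. Consider a robot with state $x=(q,\dot q)\in T\mathcal Q$ and dynamics
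$$D(q)\ddot q+C(q,\dot q)\dot q+G(q)=B(q)u,\qquad u\in\mathbb R^m. \tag{1}$$
All data are smooth, $D$ is positive definite, $C$ is linear in $\dot q$, and $\operatorname{rank}B=m<n$. The load $G$ need not be a gradient. Inputs are measurable and locally bounded.

**Definition 1** ([1], [2]). A $C^1$ function $h$ is a *CBF* with *safe set* $\mathcal S=\{h\ge0\}$ if, for some extended class $\mathcal K_\infty$ function $\alpha$, the inequality $\sup_u\dot h(x,u)>-\alpha(h(x))$ holds on a neighborhood of $\mathcal S$.

Let $y:\mathcal Q\to\mathbb R^m$ and $\psi:\mathbb R^m\to\mathbb R$ be smooth, with zero a regular value of $\psi$. Suppose that $y$ has relative degree two on $\mathcal C=\{q:\psi(y(q))\ge0\}$, meaning that $A=\frac{\partial y}{\partial q}D^{-1}B$ is invertible there. By [2, Cor. 1], there is a smooth $k_\psi$ such that
$$h(x)=\psi(y)-\tfrac1{2\mu}\|\dot y-k_\psi(y)\|^2 \tag{2}$$
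is a CBF for each $\mu>0$. The resulting invariance holds on the maximal interval of existence of each solution. We are interested in a stronger property.

**Definition 2.** Given an open set $\Omega\subset\mathcal Q$, a *safe motion* is a trajectory of (1) on $[0,\infty)$ with bounded input whose state stays in a compact subset of $T\Omega$.

Our goal is to determine the states from which safe motions start. One observation will be used repeatedly. If $q(t)$ solves (1), then so does $q(-t)$. Hence a trajectory in $\Omega$ that is at rest ($\dot q=0$) at two different times extends to a safe motion, by running the arc between them back and forth (cf. [18]).

## III. Zero Dynamics under CBF-Based Controllers

We first study (2) in any degree of underactuation. Put $Y=D^{-1}BA^{-1}$ and $v=\dot q-Y\dot y$, so that $v$ is tangent to the level sets of $y$. Since $(I-Y\frac{\partial y}{\partial q})D^{-1}B=0$, the input does not enter $\dot v$:
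$$\dot q=v+Y\dot y,\qquad \dot v=R_q(\dot q)+r(q). \tag{3}$$
Here $R_q$ is quadratic and $r$ comes from $G$. Setting $\dot y=0$ and dropping $r$ gives the *force-free zero dynamics*
$$\dot q=v,\qquad\dot v=R_q(v), \tag{4}$$
which is the geodesic flow of the induced connection of [17]. Call an output value $y_0$ *accelerating* if some solution of (4) with $y=y_0$ and $v\neq0$ satisfies $\limsup_{s\to\infty}s^{-1}\log\|v\|>0$, where $s$ is arc length.

**Theorem 1.** *Suppose that $\mathcal C$ is compact. Consider any locally Lipschitz controller that renders the safe set $\mathcal S$ of (2) forward invariant.*

*(i) If some $y_0$ with $\psi(y_0)>0$ is accelerating, then some closed-loop solution in $\mathcal S$ has finite escape time.*

*(ii) If (4) conserves over $\mathcal C$ a function $\rho(q,v)$ that is smooth and positive for $v\ne0$ and positively homogeneous of degree one in $v$, then every closed-loop solution in $\mathcal S$ exists for all $t\ge0$.*

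*Proof.* On $\mathcal S$ the velocity $\dot y$ is bounded, so (3) gives
$$\dot q=v+O(1),\qquad \dot v=R_q(v)+O(1+\|v\|).$$
In case (ii) this implies $\dot\rho=O(1+\rho)$ whenever $v\neq0$. Thus the state stays in a compact subset of $\mathcal S$ on bounded time intervals.

For (i) we combine a triangularization of the linearized flow, as in [21], with Ważewski's retract argument [22]. Let $\zeta=(q,v/\|v\|)$, which ranges over a manifold of some dimension $d$, and use the time $ds=\|v\|\,dt$. Along trajectories in $\mathcal S$ with $\|v\|\ge1$,
$$\zeta'=\Phi(\zeta)+O(\|v\|^{-1}),\qquad(\log\|v\|)'=\vartheta(\zeta)+O(\|v\|^{-1}), \tag{5}$$
where $\Phi$ and $\vartheta$ describe (4).

Fix a Riemannian metric on this manifold. The linearized flow of $\Phi$, followed by Gram–Schmidt, defines a flow on the compact space of orthonormal frames over $\{y=y_0\}$. In these moving frames the linearization has an upper triangular coefficient matrix $\Lambda$, which is a continuous function of the frame.

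Time averages along the accelerating solution have a weak limit that is an invariant measure with $\int\vartheta>0$. By Birkhoff's ergodic theorem, there is an orbit $\zeta^*(s)$, with frames, along which $\vartheta$ has an average $\bar\vartheta>0$ and each $\Lambda_{ii}$ has an average $\beta_i$. In normal coordinates $\xi$ centered at $\zeta^*(s)$, (5) reads
$$\xi'=\Lambda(s)\xi+O(\|\xi\|^2+\|v\|^{-1}).$$

Choose $\kappa_1<\dots<\kappa_d$ in $(\bar\vartheta/4,\bar\vartheta/2)$ with $\kappa_i\ne-\beta_i$. Consider the tube $|\xi_i|\le r_i(s)$, where
$$r_i(s)=\exp\Big(-\kappa_i(s+L)+\int_0^s(\Lambda_{ii}-\beta_i)\Big).$$
The integral is $o(s)$. Therefore, as $L\to\infty$, we have $\int_0^\infty r_i\to0$, and the ratios
$$r_j/r_i\ \ (j>i),\qquad r_j^2/r_i,\qquad e^{-\bar\vartheta(s+L)/2}/r_i$$
tend to zero uniformly in $s\ge0$.

Start with $\|v\|=e^{\bar\vartheta L}$ and $L$ large. While the solution is in the tube and $\|v\|\ge e^{\bar\vartheta(s+L)/2}$, (5) gives
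$$\log\|v\|\ge\bar\vartheta L+\int_0^s\vartheta(\zeta^*)-1>\tfrac12\bar\vartheta(s+L).$$
So this speed bound persists as long as the solution is in the tube. There, $\eta_i=\xi_i/r_i$ satisfies $\eta_i'=(\beta_i+\kappa_i)\eta_i+o(1)$, uniformly as $L\to\infty$. Let $J=\{i:\beta_i+\kappa_i>0\}$. For large $L$, the faces $|\eta_i|=1$ are crossed strictly outward if $i\in J$ and strictly inward otherwise.

Take the initial states with the above speed, $\dot y=k_\psi(y)$, $\eta_J\in[-1,1]^J$, and $\eta_i=0$ for $i\notin J$. They lie in $\mathcal S$ for large $L$, because $\psi(y_0)>0$. If all their solutions left the tube, the value of $\eta_J$ at exit would retract the cube continuously onto its boundary, which is impossible. One solution therefore remains in the tube throughout its interval of existence. That interval has length $\int ds/\|v\|<\infty$. ∎

**Corollary 1.** *In the setting of Theorem 1, let $m=n-1$, so that the level sets of $y$ in $\mathcal C$ consist of circles. All closed-loop solutions in $\mathcal S$ exist for all $t\geq0$ if and only if, on every such circle, the speed in (4) is unchanged after one turn.*

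*Proof.* If the speed changes on some circle, it also changes on a nearby circle with $\psi>0$. By reversibility it increases in one of the two directions, so (i) applies. Otherwise the speed along each circle is a multiple of a unique positive profile of mean one. This profile is smooth on $\mathcal C$, and (ii) applies with $\rho$ equal to $\|v\|$ divided by it. ∎

Neither condition involves the load or the controller, so the escape cannot be removed by tuning a safety filter. For $m<n-1$, Theorem 1 leaves subexponential growth undecided.

## IV. Maximal Safe Sets for One Unactuated Degree of Freedom

From now on $m=n-1$. In this section $\Omega\subset\mathcal Q$ is any open set.

### A. Paths and Brakes

Fix a smooth nowhere zero $W$ with $B^\top W=0$, and define
$$\lambda_q(v)=W^\top Dv,\qquad p=\lambda_q(\dot q),\qquad F=-W^\top G,\qquad\mathcal D_q=\ker\lambda_q.$$
The hyperplane $\mathcal D$ is the range of $D^{-1}B$. Multiplying (1) by $W^\top$ gives
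$$\dot p=\Gamma_q(\dot q)+F(q), \tag{6}$$
where $\Gamma_q$ is a quadratic form. Conversely, every curve with locally Lipschitz velocity that satisfies (6) is a trajectory of (1). Write $\dot q=pN+Yz$, where $\lambda(N)=1$ and the columns of $Y$ are a smooth frame of $\mathcal D$. Then any locally Lipschitz $z(t)$ may be prescribed.

**Definition 3.** The *maximal safe set* $\mathcal V$ consists of the states from which a safe motion exists whenever $F$ is replaced by $F+\varepsilon$, for all sufficiently small $|\varepsilon|$, including $\varepsilon=0$. The motion may depend on $\varepsilon$.

Every compact CBF safe set in $T\Omega$ lies in $\mathcal V$. Indeed, a partition of unity gives a smooth feedback with $\dot h>0$ on $\{h=0\}$, and this inequality survives small $\varepsilon$.

A *forward path* is a piecewise $C^1$ curve $\sigma:[0,\ell]\to\Omega$, $\ell\ge0$, with $\lambda(\sigma')=1$. Define
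$$a_\sigma(s)=\exp\Big(2\int_0^s\Gamma(\sigma')\Big),\qquad w_\sigma(s)=\int_0^s\frac{F(\sigma)}{a_\sigma}.$$
Any curve with $\lambda(\sigma')>0$ can be reparametrized as a forward path. In its original parameter, $\log a=2\int\Gamma(\sigma')/\lambda(\sigma')$ and $w=\int F\lambda(\sigma')/a$. The condition $\lambda(\sigma')>0$ is open, and it is convex in $\sigma'$. Hence a path of positive length can be smoothed, or its endpoints moved slightly, with arbitrarily small changes in $a$ and $w$.

A *ride* is a trajectory $q=\sigma(s(t))$ along a smooth forward path. It has $p=\dot s$ and $\ddot s=\Gamma(\sigma')\dot s^2+F$. As in [14], [15], the energy $E=p^2/2$ satisfies $E'=2\Gamma(\sigma')E+F$, so
$$E(s)=a_\sigma(s)\big(E(0)+w_\sigma(s)\big). \tag{7}$$
Any trajectory with $p\ne0$ traces a forward path, in one direction or the other, and obeys (7).

A configuration $q$ is a *braking point* if $\Gamma_q$ takes a negative value on $\mathcal D_q$. A *braking loop* is a closed forward path with $a_\sigma(\ell)<1$. Both are called *brakes*. Set $E_{\rm stop}(q)=+\infty$ if some forward path from $q$ meets a brake, and otherwise set
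$$E_{\rm stop}(q)=\sup_{\sigma(0)=q}\big(-w_\sigma(\ell)\big)\ge0. \tag{8}$$
Let $\mathcal Z=\{E_{\rm stop}>0\}$. The energy needed to climb backward from $q$ into $\mathcal Z$ is
$$E_{\rm climb}(q)=\inf_{\sigma(0)\in\mathcal Z,\ \sigma(\ell)=q}a_\sigma(\ell)\big(w_\sigma(\ell)-\min_s w_\sigma(s)\big), \tag{9}$$
which vanishes on $\mathcal Z$. Define
$$H_+=E_{\rm stop}-E_{\rm climb},$$
and let $H_-$ be the same function computed with $-W$ in place of $W$. This replacement changes the signs of $\lambda$, $p$, $\Gamma$, and $F$.

We record three properties.

- **(P1)** $E_{\rm stop}$ is lower semicontinuous, so $\mathcal Z$ is open. A path witnessing $E_{\rm stop}(q)>c\geq0$ can be taken of positive length, and its initial point can then be moved.
- **(P2)** Outside $\mathcal Z$ there are no braking points and $F\ge0$. For the latter, follow $N$ briefly.
- **(P3)** If $E(0)\ge E_{\rm stop}(\sigma(0))$, then $E(s)\ge E_{\rm stop}(\sigma(s))$ in (7). This holds because appending a path $\tau$ to $\sigma$ adds $w_\tau/a_\sigma$ to $w_\sigma$. Adding $\varepsilon>0$ to $F$ in the dynamics only increases $E(s)$.

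**Definition 4.** A configuration $q$ is *regular* if $F(q)\ne0$ and one of the following holds:

- **(R1)** $\Gamma_q$ does not vanish identically on $\mathcal D_q$;
- **(R2)** $\Gamma\equiv0$ near $q$, and $\lambda\wedge d\lambda\ne0$ at $q$.

Condition (R2) describes a linkage on a passive pivot whose angular momentum is nonintegrable. For analytic data, if one configuration is regular then almost every configuration is regular.

### B. The Maximal Safe Set

The first lemma changes the momentum while the configuration barely moves.

**Lemma 1.** *Let $x_0\in T\Omega$ have configuration $q_0$ and momentum $p_0$, and let $p_1\in\mathbb R$. Suppose that $(p_1-p_0)\Gamma_{q_0}$ takes a positive value on $\mathcal D_{q_0}$, or that (R2) holds at $q_0$ and $(p_1-p_0)F(q_0)>0$.*

*(a) If $p_1=0$, then $x_0$ can be steered to rest within $\Omega$.*

*(b) If $p_1\ne0$, consider any ride starting at $q_0$ with momentum $p_1$, and any sufficiently small $t_1>0$. All states near $x_0$ can be steered to the state of this ride at time $t_1$, with a common input bound and within a common compact subset of $T\Omega$.*

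*Proof.* For $r$ in a small compact interval around $1$, let $p_r=p_0+r(p_1-p_0)$. Let $x_r$ be the state over $q_0$ with momentum $p_r$ that has $z=0$ in case (a), and is tangent to the path of the ride in case (b). Denote its $z$-coordinate by $z_r$. We first construct trajectories that end with $z=z_r$ and arbitrarily close to $x_r$, uniformly in $r$.

Under the first hypothesis, choose $z^*$ with $\Gamma_{q_0}(Yz^*)=p_1-p_0$. Move $z$ linearly to $z^*/\delta$ in time $\delta^3$, hold it for time $r\delta^2$, and move it linearly to $z_r$ in time $\delta^3$. In the time $\tau=t/\delta^2$,
$$\frac{dq}{d\tau}=\delta(\delta pN+Y\delta z),\qquad\frac{dp}{d\tau}=\Gamma(\delta pN+Y\delta z)+\delta^2F.$$
Here $\delta z$ is bounded and equals $z^*$ outside two intervals of length $\delta$. By Gronwall's inequality the final state tends to $x_r$ as $\delta\to0$.

Under the second hypothesis, $\mathcal D$ is bracket generating near $q_0$. By Chow's theorem [19], points close enough to $q_0$ can be joined to it by curves tangent to $\mathcal D$ within any prescribed neighborhood. Alternate short intervals with $z=0$ and returns along such curves, run so quickly that the drift $pN$ is negligible. Then $q$ stays as close to $q_0$ as desired, and $\dot p=F(q)$ stays close to $F(q_0)$. Replace $z$ by an $L^1$-close Lipschitz function with the correct initial value. Stop at time $r(p_1-p_0)/F(q_0)$ and move $z$ quickly to $z_r$.

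In both cases the trajectories depend continuously on $r$ and on the initial state. In (a), the final momentum has opposite signs at the two ends of the interval of $r$. It therefore vanishes for some $r$, which gives rest.

In (b), let the ride follow $\sigma$ from $\sigma(0)=q_0$ to $\sigma(s_1)$ during $[0,t_1]$, without stopping. Let $\chi$ be smooth, equal to one near $0$ and to zero near $s_1$. For a state $x=(q,\dot q)$ near $x_1$, the curve
$$\sigma(s)+\chi(s)\big[q-q_0+s(\dot q/p-\sigma'(0))\big]$$
is a forward path after reparametrization, and it is tangent to $\dot q$ at $q$. Riding it from $x$ leads to $\sigma(s_1)$ with velocity $\Pi(x)\sigma'(s_1)$, where $\Pi$ is continuous. By (7), $\Pi(x_r)$ is strictly monotone in $r$.

Apply $\Pi$ to the final states constructed above. At the two ends of the interval of $r$, its values lie strictly on opposite sides of $\Pi(x_1)$, and this remains true for initial states near $x_0$. Some $r$ thus gives exactly $\Pi(x_1)$. Compactness of the parameter set gives the common bounds. ∎

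**Lemma 2.** *Let $0\le E_0<E_{\rm stop}(q)$, with $F(q)>0$ if $E_0=0$. Some trajectory in $\Omega$ begins as a ride from $q$ with momentum $\sqrt{2E_0}$, and either is a safe motion or reaches rest at a positive time.*

*Proof.* There is a smooth forward path from $q$, of positive length, that does one of three things. It ends with $E_0+w<0$, or it ends at a braking point, or it enters a braking loop and repeats it forever. Ride this path.

Suppose that $E$ has a first positive zero $s_1$. Then $F(\sigma(s_1))=E'(s_1)\le0$. If the inequality is strict, the ride reaches rest in finite time. Otherwise $(s_1,0)$ is an equilibrium of the equation for $(s,\dot s)$, and the ride converges to it, which is a safe motion.

If $E$ has no positive zero, we are in the second or third case. At a braking point, Lemma 1(a) gives rest. On a braking loop, each turn acts on $E$ by an affine contraction, so $E$ is bounded and the ride is a safe motion. ∎

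**Lemma 3.** *Let $K$ be a set with compact closure in $\Omega$ that meets no braking loop, and let $R>0$. Then $a_\sigma(\ell)$ has a positive lower bound over all forward paths in $K$ with $\|\sigma'\|\le R$.*

*Proof.* Such paths satisfy $\log a\ge-c$ when $\ell\le1$. There is $r>0$ such that any such path with $\ell\ge1$ and endpoints within distance $r$ can be closed by a linear correction of its last unit segment, changing $\log a$ by at most one. The resulting loop meets $K$, so the original path has $\log a\ge-1$.

Cover $K$ by $M$ closed sets of diameter at most $r$. Given any path as in the statement, choose a set containing its initial point. Follow the path until its last visit to this set, advance by one further unit if possible, and repeat. Each set is used at most once, so $\log a\ge-M(1+2c)$. ∎

We can now state the main result.

**Theorem 2.** *Let $m=n-1$ and let $\Omega\subset\mathcal Q$ be open. Every state in $\mathcal V$ satisfies*
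$$-H_-(q)<\tfrac12\,p|p|<H_+(q). \tag{10}$$
*Conversely, every state in $T\Omega$ that satisfies (10) and has a regular configuration lies in $\mathcal V$. On any compact set of such states, the safe motions of (1) can be chosen with a common input bound and within a common compact subset of $T\Omega$.*

*Proof. Necessity.* By symmetry it suffices to show that, for any $\varepsilon>0$, no safe motion for the force $F+\varepsilon$ starts with $\frac12p|p|\ge H_+(q)$. Suppose that one does. Its state is bounded, so $\Gamma(\dot q)=\Gamma(Yz)+O(|p|)$. Hence, for some $c>0$, whenever $q$ is not a braking point,
$$\dot p\ge F(q)+\varepsilon-c|p|. \tag{11}$$

*Case 1: $p(0)>0$.* Then $p(0)^2/2\ge E_{\rm stop}(q(0))$. While $p>0$, the motion meets no brake, and $p^2/2\ge E_{\rm stop}(q)$ by (P3).

Suppose that $p$ has infimum zero on this time interval. For large $j$, let $t_j$ be the first time at which $p=1/j$. Then $\dot p(t_j)\le0$, so (11) gives $F(q(t_j))\le-\varepsilon/2$. Following $N$ for a fixed short length shows that $E_{\rm stop}(q(t_j))$ has a positive lower bound. This contradicts $E_{\rm stop}(q(t_j))\le1/(2j^2)$.

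So $p$ has a positive lower bound on $[0,\infty)$, and the motion traces an infinite forward path with bounded $\sigma'$. Put $I(s)=\int_0^s1/a$. Since $E(0)+w\ge0$,
$$E=a\,(E(0)+w+\varepsilon I)\ge\varepsilon aI.$$
If $M$ bounds $E$, then $I'=1/a\ge\varepsilon I/M$. Hence $I\to\infty$ and $a\to0$. By Lemma 3 the motion meets a braking loop, a contradiction.

*Case 2: $p(0)=0$.* Then $q(0)\notin\mathcal Z$, so $\dot p(0)\ge\varepsilon$ by (P2) and (11). Apply the same $z(t)$ from the initial momentum $\delta>0$. The momentum increases on an interval $[0,t_1]$ independent of small $\delta$, so (P3) gives $p^2/2\ge E_{\rm stop}(q)$ at $t_1$. Let $\delta\to0$. By (P1), the original motion satisfies the same inequality at $t_1$, with $p(t_1)>0$. This is excluded by Case 1.

*Case 3: $p(0)<0$.* Then $q(0)\notin\mathcal Z$ and $p(0)^2/2\le E_{\rm climb}(q(0))$. While $p<0$, the motion runs backward along a forward path ending at $q(0)$. If it reached $\mathcal Z$ during this time, positivity of the energy along that path would give
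$$\tfrac12p(0)^2>a(\ell)\max_s\int_s^\ell\frac{F+\varepsilon}{a}\ge E_{\rm climb}(q(0)).$$
So it stays outside $\mathcal Z$. Since $\mathcal Z$ is open, Case 2 shows that $p$ never reaches zero. By (P2) and (11), this forces $|p|\ge\varepsilon/(2c)$ at all times. Moreover, (6) gives
$$\int_0^t\frac{\Gamma(\dot q)}{|p|}=\log\frac{|p(0)|}{|p(t)|}-\int_0^t\frac{F+\varepsilon}{|p|}\longrightarrow-\infty.$$
The reversed arcs are thus forward paths with bounded $\sigma'$ and $a\to0$. By Lemma 3 the motion meets a braking loop, and hence $\mathcal Z$, a contradiction.

*Sufficiency.* Let $q$ be regular. Choose the sign of $W$ so that Lemma 1 can raise the momentum at $q$, and assume $\frac12p|p|<H_+(q)$. This inequality persists under small changes of $F$. Indeed, brakes do not depend on $F$, and the inequality is witnessed either by one path for $E_{\rm stop}(q)$, or by one path in (9) together with a path showing that its initial point is in $\mathcal Z$. Regularity and the sign of $F(q)$ also persist. It therefore suffices to find a safe motion for $\varepsilon=0$.

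Suppose first that $q\in\mathcal Z$. Choose $p_1>\max\{p,0\}$ with $p_1^2/2<E_{\rm stop}(q)$. Take the trajectory of Lemma 2 with momentum $p_1$, and join it by Lemma 1(b). If it is a safe motion, we are done. Otherwise it reaches rest. Its time reversal leads from there to $q$ with momentum $-p_1$, and Lemma 1(a) produces a second rest. This gives a safe motion.

Suppose next that $q\notin\mathcal Z$. Then $F(q)>0$, $p<0$, and there is a smooth forward path $\sigma$ from $\mathcal Z$ to $q$ with
$$0<E_1:=a(\ell)\big(w(\ell)-\min w\big)<\tfrac12p^2.$$
Here $E_1>0$ because $w'(\ell)>0$. By Lemma 1(b), join the backward ride along $\sigma$ that starts at $q$ with momentum $-\sqrt{2E_1}>p$. Its energy is $a(s)(w(s)-\min w)$, which first vanishes at the largest minimizer $s^*$ of $w$.

If $F(\sigma(s^*))=0$, the ride converges to an equilibrium and is a safe motion. Otherwise $s^*=0$ and $F(\sigma(0))>0$, and the ride comes to rest at $\sigma(0)\in\mathcal Z$. Lemma 2 with $E_0=0$ then gives a safe motion or a second rest.

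In each case Lemma 1(b) steers a whole neighborhood of the initial state onto one safe motion. The last assertion follows by taking a finite cover. ∎

Over regular configurations, safety thus depends on the velocity only through $p$. No CBF with a compact safe set in $T\Omega$ can certify a state outside (10), however strong the actuators are.

Some regularity is needed for the converse. Consider $\ddot y=u$, $\ddot\theta=\frac12+\sin\theta$ on $\Omega=\mathbb R\times\mathbb S^1$. All states with $F<0$ and $\dot\theta<0$ satisfy (10). For large $|\dot\theta|$, almost all of them turn around and then accelerate forever.

### C. Linear Programs on the Configuration Space

The test for braking loops and the value (8) have convex duals whose unknown is a function of $n$ variables. Part (a) below parallels the description of Mañé's critical value by smooth subsolutions [23]. Let $\mathcal K$ range over compact subsets of $\{(q,v)\in T\Omega:\lambda_q(v)=1\}$.

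**Theorem 3.** *Let $m=n-1$.*

*(a) $\Omega$ contains no braking loop if and only if, for every $\mathcal K$ and $\delta>0$, some smooth $\varphi$ satisfies $d\varphi(v)\le2\Gamma(v)+\delta$ on $\mathcal K$.*

*(b) If $\Omega$ contains no brake, then $E_{\rm stop}(q_0)=\sup_{\mathcal K,\,\delta>0}\inf_E E(q_0)$, where $E$ ranges over the smooth functions on $\Omega$ with*
$$E\ge0,\qquad dE(v)\le(2\Gamma(v)+\delta)E+F+\delta\ \text{ on }\mathcal K. \tag{12}$$

*Proof.* We begin with (b). If $\mathcal K$ contains the tangent vectors of a path from $q_0$, integrating (12) gives $E(q_0)\ge-\int_0^\ell e^{-\delta s}(F+\delta)/a$. Letting $\delta\to0$ shows that the right side of (b) is at least $E_{\rm stop}(q_0)$.

Conversely, fix $\mathcal K$ and $\delta$. Choose an open $U$ with compact closure in $\Omega$ that contains $q_0$ and the base points of $\mathcal K$. Choose $R$ larger than $\|N(q_0)\|$ and all $\|v\|$ in $\mathcal K$. For $q\in U$, define
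$$V(q)=\sup_{\sigma(0)=q}\Big(-\int_0^\ell e^{-\delta s}\frac{F}{a_\sigma}\Big),$$
using forward paths in $U$ with $\|\sigma'\|<R$. This function is nonnegative, lower semicontinuous, and bounded by Lemma 3. Integration by parts gives $V\le E_{\rm stop}$.

Let $(q,v)\in\mathcal K$, $\|b\|\le\eta$, and $0<t\le\eta$. For small $\eta$, the segment from $q+b$ to $q+b+tv$ is an admissible path after reparametrization. Prepending it to other paths gives, uniformly on $\mathcal K$,
$$V(q+b+tv)-V(q+b)\le t\big[(2\Gamma_q(v)+\delta)V(q+b)+F(q)+\delta\big].$$
Average over $b$ with a smooth probability density and let $t\to0$. The averaged function $E$ is smooth and satisfies (12), and a cutoff extends it to $\Omega$.

Concentrate the density near a small positive multiple of $N(q_0)$. Then the segments from $q_0$ to $q_0+b$ are also admissible, so $E(q_0)\le V(q_0)+O(\eta)$. This proves (b).

For (a), the same averaging applied to $V(q)=\sup(-\log a_\sigma(\ell))$ produces $\varphi$. Conversely, integrating the inequality around a closed forward path and letting $\delta\to0$ gives $a\ge1$. ∎

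## V. CBFs with Compact Safe Sets

We return to output constraints. Let $\Omega=y^{-1}(O)$, with $O\subset\mathbb R^{n-1}$ open, connected, and nonempty. Assume that $y$ has relative degree two on $\Omega$, and that $y:\Omega\to O$ is proper with each level set a circle.

**Theorem 4.** *Under these assumptions, the following are equivalent:*

1. *For every load $G$, $\mathcal V=T\Omega$.*
2. *For every load $G$, $\mathcal V\ne\emptyset$.*
3. *$\Omega$ contains a closed forward path with $a<1$ and one with $a>1$.*

*If $n=2$, they are also equivalent to:*

4. *For every load $G$ and compact $K\subset T\Omega$, there is a smooth CBF on $T\Omega$ whose safe set is compact and contains $K$.*

*Proof.* Take $Y$ as in Sec. III and $N$ tangent to the level sets, so that $z=\dot y$. Both 1 and 4 imply 2.

*2 ⇒ 3.* Choose $G$ with $F\equiv1$. If there were no brake, then $\mathcal Z=\emptyset$ and $H_+\equiv-\infty$, so $\mathcal V=\emptyset$ by Theorem 2. Hence there is a brake.

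Suppose that it is a braking point, and let $\sigma$ be the circle through it. Choose a smooth nonzero field $b(s)\in\mathcal D_{\sigma(s)}$, supported near that point, with $\Gamma(b)<0$ wherever $b\ne0$. The closed curve $\sigma_\delta=\sigma+\delta^2\sin(s/\delta^3)\,b$ has $\lambda(\sigma_\delta')=1+O(\delta)$ and
$$\log a=2\delta^{-2}\int\cos^2(s/\delta^3)\,\Gamma(b)\,ds+O(\delta^{-1})\longrightarrow-\infty.$$
So a braking loop exists in either case. The same argument for $-W$ gives a loop with $a>1$.

*3 ⇒ 1.* Every curve $y(s)$ in $O$ lifts to a forward path by $\sigma'=N+Yy'$. Since the level sets are circles, any two points are joined by a forward path that starts tangent to $N$. The same holds for $-W$.

From any state, bring $\dot y$ to zero in a short time. If the robot is then at rest with $F=0$, it can stay there. Otherwise, ride in the direction of $p$, or of $F$ if $p=0$, into a loop that brakes in that direction. As in Lemma 2, the ride is a safe motion or reaches rest. In the latter case repeat the step, which gives a safe motion or a second rest. This works for every $G$, and hence for every $\varepsilon$.

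*3 ⇒ 4 for $n=2$.* Transport a coordinate $\theta\in\mathbb R/\mathbb Z$ from one circle by the flow of $Y$, oriented so that $\lambda$ is a positive multiple of $d\theta$. Rescale $W$ so that $p=\dot\theta$. This leaves $a$ unchanged on closed paths.

Closed forward paths are now graphs $y=\gamma(\theta)$ with an integer period $j$. If $j>1$, the function $\gamma(\theta+1)-\gamma(\theta)$ has mean zero and so vanishes somewhere. The loop then splits into loops of periods $1$ and $j-1$, whose values of $a$ multiply. By induction and smoothing, there are smooth $1$-periodic $\gamma_\pm$ with
$$\pm\int_0^1\Gamma(\gamma_\pm',1)\,d\theta<0.$$

Choose $[y_1,y_2]\subset O$ containing in its interior the ranges of $\gamma_\pm$ and the output values of $K$. Define
$$\kappa_\pm=\gamma_\pm'\mp k_1(y-\gamma_\pm),\qquad v_\pm=(\kappa_\pm,1),\qquad\varphi_\pm=b_\pm(\theta)+M(y-\gamma_\pm)^2.$$
Take $k_1$ so large that $\pm\kappa_\pm$ is positive at $y_1$ and negative at $y_2$. Take periodic $b_\pm$ such that $\Gamma(\gamma_\pm',1)+b_\pm'$ is constant. Since $d\varphi_\pm(v_\pm)=b_\pm'\mp2Mk_1(y-\gamma_\pm)^2$, a large $M$ gives
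$$\pm\big(\Gamma(v_\pm)+d\varphi_\pm(v_\pm)\big)<0\qquad\text{for }y_1\le y\le y_2. \tag{13}$$

Let $\chi$ be smooth, equal to one for $p\ge1$ and to zero for $p\le-1$. Introduce the virtual controller
$$k(q,p)=p\big[\chi(p)\kappa_++(1-\chi(p))\kappa_-\big]-k_0\big(y-\tfrac{y_1+y_2}2\big)$$
and the functions
$$g_0=(y-y_1)(y_2-y),\qquad g_\pm=\rho\mp pe^{\varphi_\pm}.$$
The set $P=\{(q,p):g_0,g_+,g_-\ge0\}$ is compact.

Suppose that $\dot y=k$. For large $k_0$ we have $\dot g_0>0$ wherever $g_0=0$. For $\pm p\ge1$,
$$\dot g_\pm=\mp e^{\varphi_\pm}p^2\big(\Gamma(v_\pm)+d\varphi_\pm(v_\pm)\big)+O(|p|).$$
By (13), a large $\rho$ makes $\dot g_\pm>0$ where $g_\pm=0$ in $P$, and makes all $g_j$ positive on $K$. By compactness there are $\eta,c,c'>0$ such that, on $P$, each $\dot g_j\ge-c'$, and $\dot g_j\ge c$ when $g_j\le\eta$.

Combining a smooth minimum [24] with backstepping [2], [3], set
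$$h=1-e^{-\nu g_0}-e^{-\nu g_+}-e^{-\nu g_-}-\tfrac1{2\mu}\big(\dot y-k(q,p)\big)^2. \tag{14}$$
Its safe set is compact, and it contains $K$ for large $\nu$ and $\mu$. Where $\dot y\ne k$, the input makes $\dot h$ arbitrarily large. Where $\dot y=k$ and $h=0$, the weights $e^{-\nu g_j}$ sum to one, so
$$\dot h/\nu=\sum_je^{-\nu g_j}\dot g_j\ge c-3(c+c')e^{-\nu\eta}>0$$
for large $\nu$. On the compact set $\{h\ge0,\ \dot y=k\}$ we therefore have $\dot h>-\alpha_0h$ for a large constant $\alpha_0$. The CBF inequality is an open condition, so it holds on a neighborhood of the safe set. ∎

Condition 3 involves only the inertia and the actuation, and Theorem 3(a) gives its dual test. It requires no stability of the zero dynamics.

## VI. Examples

### A. Furuta Pendulum

Let $\phi$ be the angle of an actuated arm of length $r$. Let $\theta$ be the angle from upright of a point-mass pendulum of length $l$. With $b=r/l$ and $\omega^2=g/l$, the unactuated equation is
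$$\ddot\theta+b\cos\theta\,\ddot\phi=\sin\theta\cos\theta\,\dot\phi^2+\omega^2\sin\theta.$$
Where $\cos\theta\ne0$, the momentum $p=b\dot\phi+\dot\theta/\cos\theta$ satisfies
$$\dot p=\sin\theta\Big(\dot\phi^2+\frac{\dot\theta^2}{\cos^2\theta}\Big)+\omega^2\tan\theta.$$

Take $y=\theta$ and $\psi=(\theta-\theta_1)(\theta_2-\theta)$ with $0<\theta_1<\theta_2<\pi/2$. The output has relative degree two, so (2) is a valid CBF. However, the Cauchy–Schwarz inequality gives
$$\dot p\ge\frac{\sin\theta_1}{1+b^2}\,p^2+\omega^2\tan\theta_1$$
on the constraint set. No trajectory can therefore satisfy the constraint for longer than
$$\frac\pi\omega\sqrt{\frac{1+b^2}{\sin\theta_1\tan\theta_1}}.$$
For $r=l=0.2$ m and $\theta_1=\pi/6$, this is less than $1.2$ s. Every closed-loop solution that stays in the certified safe set escapes within this time.

Now let $\pi/2<\theta_1<\theta_2<\pi$ and $\Omega=\{\theta_1<\theta<\theta_2\}$. Then $\Gamma$ is positive definite and $F<0$. Every configuration is regular, there is no brake, and Theorem 2 gives
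$$\mathcal V=\big\{p<\sqrt{2E_{\rm stop}(\theta)}\big\}.$$
Following a circle in (8), and using a constant function in (12), yields
$$\frac{b^2\omega^2}{|\cos\theta|}\le2E_{\rm stop}(\theta)\le\frac{(1+b^2)\,\omega^2}{|\cos\theta_1|}.$$
The robot thus has a speed limit in one direction of rotation and none in the other.

### B. Pendulum on a Cart

For the model in [2], with $\theta$ measured from the hanging position, $p=\dot x+l\dot\theta/\cos\theta$ satisfies
$$\dot p=\frac{l\sin\theta}{\cos^2\theta}\,\dot\theta^2-g\tan\theta.$$
Take $x$ modulo a period, so that only the velocity of the cart must stay bounded. Confine $\theta$ to an open interval within $(\pi/2,3\pi/2)$.

If the interval omits $\pi$, then $\Gamma\ge0$ and $F>0$ for one sign of $W$, so $\mathcal V=\emptyset$. If it contains $\pi$, both signs of $W$ have braking points, and hence braking loops by the proof of Theorem 4. Then $\mathcal V=T\Omega$, and (14) gives CBFs that also bound the velocity of the cart.

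### C. Planar Quadrotor

For the model in [2], whose thrust may take either sign, $p=\dot x\cos\theta-\dot z\sin\theta$ satisfies
$$\dot p=-\dot\theta(\dot x\sin\theta+\dot z\cos\theta)+g\sin\theta.$$
The form $\Gamma$ is indefinite on $\mathcal D$, so $H_\pm\equiv+\infty$ for every open $\Omega$. By Theorem 2, every state over $\Omega$ with $\sin\theta\ne0$ lies in $\mathcal V$. This includes the states with $\cos\theta=0$, which the construction in [2] must exclude to obtain a relative degree.

## VII. Conclusions

For frictionless robots with one unactuated degree of freedom and no prescribed input limit, we determined the maximal robustly safe set over all regular configurations of an arbitrary open constraint. We also gave conditions under which the zero dynamics defeat every controller for an output-based CBF, and a replacement with a compact safe set for two degrees of freedom. Friction, prescribed input limits, part 4 of Theorem 4 for $n\ge3$, and maximal safe sets in higher degrees of underactuation are not settled here.
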